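# Sparse Optimal Currents on Closed Winding Surfaces Are Generically Finite Systems of Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse optimal control of time-harmonic eddy currents is studied for divergence-free currents of fixed phase on a smooth closed winding surface of arbitrary genus. The surface lies in an insulator of constant permeability. The convex objective functional tracks the magnetic field in a region away from the surface, as well as the net currents around the handles. It penalizes the $L^1$-norm of the current, without Tikhonov term or pointwise bounds. We prove that, for an open and dense set of targets, the unique optimal control consists of finitely many disjoint smooth closed wires. Their number and isotopy type are locally constant, and the wires and their currents depend smoothly on the target. If commensurable net currents are prescribed, finitely many wires are again obtained for generic target fields. On a surface with a handle, "open and dense" cannot be replaced by "almost every".

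**Keywords:** Eddy current equations; H-based formulation; sparse optimal control; coil design; divergence-free measures; Aubry–Mather theory

**AMS Subject Classification:** 49K20, 35Q60, 49Q20, 37J51

## 1. Introduction

This paper is concerned with the question whether sparse optimal control of electromagnetic fields produces coils. Tröltzsch and Valli [21] brought the $L^1$-technique of [6, 19] to eddy current problems in multiply connected conductors. Their motivation was to identify the important wires, and thus the geometry of a coil. They showed that the measure of the support of the optimal current tends to zero as the sparsity parameter grows. This says nothing about the shape of the support.

In coil design, two methods are common. One optimizes a current sheet on a winding surface [16]. The problem is convex, but the sheet must afterwards be cut into wires, and optimality is lost. The other optimizes a prescribed number of closed curves [22], which is a nonconvex problem. Bunched windings were observed numerically for penalties containing an $L^1$-term [17], while a nonconvex $\ell^0$-penalty is used in [12] to obtain thin coils.

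Our aim is to prove that, on a closed winding surface, the convex $L^1$-problem itself generically selects finitely many closed wires, including their number and topology (Theorem 4.1). No nondegeneracy condition is assumed, and the sparsity parameter is an arbitrary positive number.

We use the H-based model of [21] and, as there, include the circulations in the objective functional. In other respects the setting differs. The controls are divergence-free measures on a smooth closed surface in the insulator, where the permeability is constant. The field is observed away from this surface. The penalty is the Euclidean $L^1$-norm, and there are no Tikhonov term and no box constraints. Volume currents are not treated.

On a sphere, every divergence-free measure is a superposition of loops, possibly of a continuum of them (compare [3]). In the presence of handles, current lines need not close at all [18]. We shall see that the desired net currents for which the optimal control is not a system of wires then form a set of infinite Lebesgue measure. Our theorem therefore describes a mode-locking phenomenon.

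Let us mention the closest earlier work. The representer theorems [4, 5] concern finitely many measurements. They yield extreme points of the unit ball of the penalty, which here need not be closed curves. Stability of jump curves in planar total variation regularization is proved in [9] under an assumed non-degenerate source condition. Our strict calibrations play a similar role, and we prove that they are generic. Current lines of smooth sheets are studied in [11].

Our closing argument takes its ideas from Aubry–Mather and weak KAM theory [2, 10, 15], in particular from Massart's work on surfaces [14]. The genericity results of that theory [7, 13, 14] add arbitrary smooth potentials to a given Lagrangian. Here the Lagrangian depends on the unknown optimal control. Moreover, it can only be changed by adjoint fields, which are analytic near the surface and cannot be localized. Section 4.3 overcomes this difficulty.

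## 2. The electromagnetic model

### 2.1. Geometry and surface currents

**Assumption 2.1 (Geometry and materials).**

- $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C$ is an open Lipschitz set with closure in $\Omega$. The insulator $\Omega_I=\Omega\setminus\operatorname{cl}\Omega_C$ is connected.
- The permeability $\mu$ on $\Omega$ and the conductivity $\sigma$ on $\Omega_C$ are bounded, measurable, symmetric and uniformly positive definite. In $\Omega_I$, $\sigma=0$ and $\mu$ is a scalar constant.
- The winding surface $\Sigma\subset\Omega_I$ is a compact $C^\infty$ surface without boundary.
- The observation region $D\ne\emptyset$ is open. Its closure lies in a component $\Omega_D$ of $\Omega_I\setminus\Sigma$ such that $\Sigma\subset\partial\Omega_D$.

The last inclusion is automatic if $\Sigma$ is connected. Each component of $\Sigma$ has $\Omega_D$ on exactly one side. We orient $\Sigma$ by the unit normal $\mathbf n$ pointing into $\Omega_D$.

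**Definition 1.** The control space $\mathcal Z$ consists of all finite real tangential vector measures $J$ on $\Sigma$ with $\langle du,J\rangle=0$ for all $u\in C^1(\Sigma)$. Here $\langle p,J\rangle=\int_\Sigma p(dJ)$ for a one-form $p$. We write $|J|$ for the total variation measure and $\|J\|=|J|(\Sigma)$.

A Lipschitz curve $\gamma$ defines a measure $[\gamma]$ by $\langle p,[\gamma]\rangle=\int_\gamma p$. It belongs to $\mathcal Z$ if $\gamma$ is closed. For disjoint wires, $\|J\|$ is the sum of current times length.

Let $m$ be twice the total genus of $\Sigma$. Fix smooth closed one-forms $\rho=(\rho_1,\dots,\rho_m)$ representing a basis of $H^1(\Sigma;\mathbb Z)$. The *net currents* of $J$ are
$$\alpha(J)=\big(\langle\rho_j,J\rangle\big)_{j=1}^m\in\mathbb R^m .$$
By Ampère's law, they are the jumps across $\Sigma$ of the circulations of the magnetic field along the cycles dual to the $\rho_j$. For a closed curve, $\alpha(\gamma):=\alpha([\gamma])\in\mathbb Z^m$ is its homology class.

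A vector is called *commensurable* if it belongs to $s\mathbb Z^m$ for some $s>0$. A subspace of $\mathbb R^m$ is *rational* if it is spanned by integer vectors.

### 2.2. Eddy current formulation in weak form

For a frequency $\omega>0$, we consider the system
$$\operatorname{curl}\mathbf H-\sigma\mathbf E=J,\qquad \operatorname{curl}\mathbf E+i\omega\mu\mathbf H=0\quad\text{in }\Omega,$$
with vanishing normal component of $\mu\mathbf H$ on $\partial\Omega$. A fixed phase of the current can be absorbed in the target field and is omitted. As in [1, 21], we set
$$\mathbf V_0=\{\mathbf W\in H(\operatorname{curl};\Omega):\operatorname{curl}\mathbf W=0\text{ in }\Omega_I\},$$
$$a[\mathbf W,\mathbf V]=\int_{\Omega_C}\sigma^{-1}\operatorname{curl}\mathbf W\cdot\operatorname{curl}\overline{\mathbf V}+i\omega\int_\Omega\mu\mathbf W\cdot\overline{\mathbf V}.$$

The field of a wire is not square integrable, so we split off the Biot–Savart field. Fix $\chi\in C_0^\infty(\Omega_I)$ with $\chi=1$ near $\Sigma$.

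**Definition 2.** For a vector distribution $T$ on $\Sigma$, let $\mathbf A_T=(4\pi|x|)^{-1}*T$. The associated magnetic field is $\mathbf H_T=\operatorname{curl}\mathbf A_T+\mathbf W_T$, where $\mathbf W_T\in\mathbf V_0$ solves
$$a[\mathbf W_T,\mathbf V]=-i\omega\int_\Omega\mu\operatorname{curl}\big((1-\chi)\mathbf A_T\big)\cdot\overline{\mathbf V}\qquad\forall\,\mathbf V\in\mathbf V_0. \tag{2.1}$$

**Lemma 2.2 (Well-posedness).** *Equation (2.1) has a unique solution, which is harmonic in $\Omega_I$. The map $T\mapsto\mathbf H_T|_D\in L^2(D;\mathbb C^3)$ is given by a $C^\infty$ kernel on $\Sigma$. If $T\in\mathcal Z$ has a smooth density, then $\mathbf H_T\in L^2(\Omega)^3$ and*
$$\operatorname{curl}\mathbf H_T=T\ \text{ in }\Omega_I,\qquad a[\mathbf H_T,\mathbf V]=0\quad\forall\,\mathbf V\in\mathbf V_0. \tag{2.2}$$

*Proof.* Since $|a[\mathbf W,\mathbf W]|\ge c\|\mathbf W\|_{H(\operatorname{curl})}^2$ on $\mathbf V_0$, the Lax–Milgram lemma applies. Testing with gradients supported in $\Omega_I$ gives $\operatorname{div}\mathbf W_T=0$ there, so $\mathbf W_T$ is harmonic in $\Omega_I$. Both (2.1) and $\operatorname{curl}\mathbf A_T|_D$ involve the Newton kernel only at a positive distance from $\Sigma$, which yields the smooth kernel.

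For smooth $T\in\mathcal Z$, we have $\mathbf A_T\in H^1(\Omega)^3$ and $\operatorname{curl}\operatorname{curl}\mathbf A_T=T$. Moreover $\int_\Omega\mu\operatorname{curl}(\chi\mathbf A_T)\cdot\overline{\mathbf V}=0$, because $\mu$ is constant and $\operatorname{curl}\mathbf V=0$ in $\Omega_I$. This gives (2.2). □

The last identity also shows that $\mathbf H_T$ is independent of $\chi$. Equation (2.2) is the usual H-based weak formulation [1].

## 3. The optimal control problem

### 3.1. The optimal current problem and the observation operator

Fix $\nu>0$ and $\kappa>0$. For a target $y=(\mathbf H_d,\beta)$, we consider
$$\min_{J\in\mathcal Z}F_y(J),\qquad F_y(J)=\frac\nu2\int_D|\mathbf H_J-\mathbf H_d|^2+\frac12|\alpha(J)-\beta|^2+\kappa\|J\|. \tag{3.1}$$
Let $Y_0=L^2(D;\mathbb C^3)$, with the real inner product $\nu\operatorname{Re}\int_D\mathbf H\cdot\overline{\mathbf H'}$. Put $Y=Y_0\times\mathbb R^m$ and $SJ=(\mathbf H_J|_D,\alpha(J))$. Then
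$$F_y(J)=\tfrac12\|SJ-y\|^2+\kappa\|J\|.$$

The kernel of $S$ assigns to each $r\in Y$ a smooth one-form $S^*r$ with $(r,ST)=\langle S^*r,T\rangle$. The map $S^*$ is bounded from $Y$ to $C^k$ for every $k$, and $S^*(0,c)=c\cdot\rho$.

**Lemma 3.1 (Density of adjoint forms).** *$S$ is injective on $\mathcal Z$. The forms $S^*r+du$, with $r\in Y$ and $u\in C^\infty(\Sigma)$, are $C^\infty$-dense in the smooth one-forms.*

*Proof.* By the Hahn–Banach theorem, both claims follow once we show the following: a tangential distribution $T$ vanishes if it annihilates all closed one-forms and $\mathbf H_T=0$ in $D$.

By de Rham's theorem, $T=\mathbf n\times\nabla_\Sigma\Theta$ for a scalar distribution $\Theta$. Off $\Sigma$, we then have $\operatorname{curl}\mathbf A_T=\nabla\mathcal D\Theta$, where $\mathcal D$ is the double layer potential. The field $\mathbf H_T$ is harmonic in $\Omega_D$ and hence vanishes there. Since $\mathbf W_T$ is smooth near $\Sigma$, the potential $\mathcal D\Theta$ is smooth up to $\Sigma$ from the side of $\Omega_D$. Its trace is $\frac12\Theta+\mathcal D_0\Theta$, where $\mathcal D_0$ is a pseudodifferential operator of order $-1$ [20, Chap. 7, Sect. 11]. Thus $\Theta$ is smooth.

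Extend $\Theta$ to a function in $C_0^\infty(\Omega_I)$ and set $\mathbf Z=1_{\Omega_D}\nabla\Theta$. Then $\operatorname{curl}\mathbf Z=T$, so $\mathbf H_T-\mathbf Z\in\mathbf V_0$. Because $\mathbf H_T=0$ in $\Omega_D$, (2.2) gives
$$0=a[\mathbf H_T,\mathbf H_T-\mathbf Z]=a[\mathbf H_T,\mathbf H_T].$$
The imaginary part shows that $\mathbf H_T=0$, whence $T=0$. □

### 3.2. Well-posedness and optimality conditions

**Definition 3.** A smooth one-form $p$ *calibrates* $J\in\mathcal Z$ if $\langle p,T\rangle\le\|T\|$ for all $T\in\mathcal Z$, with equality for $T=J$.

**Theorem 3.2 (Optimality conditions).** *Problem (3.1) has a unique solution $J_y$. It is characterized by being calibrated by its adjoint form $p_y=\kappa^{-1}S^*(y-SJ_y)$. For all $T\in\mathcal Z$ and $y,y'\in Y$,*
$$F_y(T)-F_y(J_y)=\tfrac12\|S(T-J_y)\|^2+\kappa\big(\|T\|-\langle p_y,T\rangle\big), \tag{3.2}$$
$$\|S(J_y-J_{y'})\|^2\le\big(y-y',S(J_y-J_{y'})\big). \tag{3.3}$$

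*Proof.* Existence follows by weak* compactness, and uniqueness from the injectivity of $S$. The variations $J_y+tT$, $t>0$, and $(1\pm t)J_y$ show that $p_y$ calibrates $J_y$. Conversely, for any control calibrated by its adjoint form, expanding the square gives (3.2), so that control is optimal. Finally, the right side of (3.3) exceeds the left side by $\kappa\langle p_y-p_{y'},J_y-J_{y'}\rangle\ge0$. □

In particular, $y\mapsto SJ_y$ is $1$-Lipschitz. We shall construct targets by the rule
$$S^*r\text{ calibrates }J,\quad y=SJ+\kappa r\quad\Longrightarrow\quad J_y=J,\quad p_y=S^*r. \tag{3.4}$$

### 3.3. The current lines of an optimal control

The next lemma is a version of Mather's graph theorem [2, 15], proved by the weak KAM method [10].

We use Smirnov's theorem [18, Theorem A]. For $J\in\mathcal Z$ and $\ell>0$, there is a finite measure $\eta$ on the unit speed Lipschitz curves $\gamma:[0,\ell]\to\operatorname{supp}J$ such that
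$$J=\int[\gamma]\,d\eta,\qquad\int\delta_{\gamma(0)}\,d\eta=\int\delta_{\gamma(\ell)}\,d\eta=\frac{|J|}{\ell}. \tag{3.5}$$

**Lemma 3.3 (Current lines).** *Let $p$ calibrate $J$, let $K=\operatorname{supp}J$, and write $dp=b\,dA$.*

*(a) $J=X|J|$ for a continuous unit vector field $X$ on $K$. There is a Lipschitz function $u$ on $\Sigma$, differentiable at every point of $K$, with $(p+du)(v)=X\cdot v$ there.*

*(b) $X$ generates a unique continuous flow $\phi_t$ on $K$, and this flow preserves $|J|$. Its orbits, the current lines, solve*
$$\nabla_{\dot\gamma}\dot\gamma=b(\gamma)\,\mathbf n\times\dot\gamma. \tag{3.6}$$

*(c) Every closed current line is calibrated by $p$.*

*Proof.* (i) Define the action $\mathcal A(\gamma)=\int(|\dot\gamma|-p(\dot\gamma))$. It is nonnegative on closed curves. Fix a base point in each component of $\Sigma$, and let $u(x)$ be the infimum of the action over the curves from the base point to $x$. Then $u$ is finite and Lipschitz, and
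$$u(\gamma(t_1))-u(\gamma(t_0))\le\mathcal A(\gamma)\qquad\text{for every }\gamma:[t_0,t_1]\to\Sigma. \tag{3.7}$$
Call a unit speed curve *tight* if equality holds. Subarcs and concatenations of tight curves are tight. Since $\frac12(|v|^2+1)\ge|v|$, with equality for $|v|=1$, a tight curve minimizes $\int(\frac12|\dot\gamma|^2+\frac12-p(\dot\gamma))$ with fixed ends and time interval. Hence it is smooth and solves (3.6).

(ii) Let $x=\gamma(t)$ be an interior point of a tight curve. Deform $\gamma|_{[t_0,t]}$ smoothly so that it ends at a nearby point $x'$. Then (3.7) gives a smooth upper bound for $u(x')$, with equality at $x'=x$. Deforming $\gamma|_{[t,t_1]}$ gives a smooth lower bound. By the first variation formula, both bounds have differential $v\mapsto\dot\gamma(t)\cdot v-p(v)$ at $x$. Thus $u$ is differentiable at $x$, and $\dot\gamma(t)$ is determined by $x$.

The tangent vectors of the tight curves defined on all of $\mathbb R$ form a compact set, invariant under (3.6). We have just seen that it projects injectively onto a set $\Lambda\subset\Sigma$. This defines a continuous field $X$ and a continuous flow $\phi_t$ on $\Lambda$. Every integral curve of $X$ in $\Lambda$ is tight, since $du(X)=1-p(X)$. Hence it is an orbit of $\phi_t$.

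(iii) By (3.5),
$$\int\big(\mathcal A(\gamma)-u(\gamma(\ell))+u(\gamma(0))\big)\,d\eta=\|J\|-\langle p,J\rangle=0,$$
so $\eta$-almost every curve is tight. Therefore $|J|$-almost every point is both the start and the end of tight curves of every integer length. Concatenating them shows that $K\subset\Lambda$, and also that $\gamma(t)=\phi_t(\gamma(0))$ for $\eta$-almost every $\gamma$.

As $\ell$ is arbitrary, (3.5) now shows that $|J|$ and $K$ are invariant and that $J=X|J|$. Finally, a closed tight curve has action zero, which is (c). □

## 4. Sparse optimal controls and closed wires

### 4.1. The main result

A *winding* is a finite, possibly empty, family $\mathcal C=(\gamma_1,\dots,\gamma_N)$ of disjoint, oriented, smooth simple closed curves on $\Sigma$.

Let $U\Sigma$ be the unit tangent bundle, with a fixed Riemannian metric. Let $d_{\mathcal C}$ be the distance in $U\Sigma$ to the set of positive unit tangents of the $\gamma_i$, truncated at $1$. For a continuous function $L$ on $U\Sigma$ and $T=\tau|T|\in\mathcal Z$, we write
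$$L[T]=\int_\Sigma L(x,\tau(x))\,d|T|(x).$$
For $L_p(x,v)=|v|-p(v)$, this gives $L_p[T]=\|T\|-\langle p,T\rangle$.

**Definition 4.** A smooth form $p$ is *strict* for $\mathcal C$ if $L_p\big[[\gamma_i]\big]=0$ for all $i$ and, for some $c>0$,
$$L_p[T]\ge c\,d_{\mathcal C}^2[T]\qquad\forall\,T\in\mathcal Z.$$
A target $y$ is *regular* if there are a winding $\mathcal C$ and currents $I_i>0$ such that $p_y$ is strict for $\mathcal C$ and
$$J_y=\sum_{i=1}^NI_i[\gamma_i].$$

**Theorem 4.1 (Generic optimal controls are wires).** *Let Assumption 2.1 hold, and let $\nu,\kappa>0$. Then the regular targets form an open and dense subset of $Y$.*

*Near a regular target $y$, the number $N$ of wires is constant. The wires are normal graphs over those of $J_y$. These graphs, as elements of $C^3$, and the currents are $C^\infty$ functions of the target. Moreover, for some $c>0$,*
$$F_y(T)-F_y(J_y)\ge\tfrac12\|S(T-J_y)\|^2+c\,d_{\mathcal C}^2[T]\qquad\forall\,T\in\mathcal Z. \tag{4.1}$$

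Estimate (4.1) is immediate from (3.2) and strictness. It says that every almost optimal current concentrates along the wires, in position and in direction. The other assertions are proved in Section 4.4, after two preparations.

### 4.2. Closing the current lines

Let $J$ be calibrated, with $K$, $X$ and $\phi_t$ as in Lemma 3.3. Choose a smooth vector field $\xi$ on $\Sigma$ such that $(X,\xi)$ is a positive basis on $K$, and let $\psi_z$ be its flow.

By compactness, there is $\delta>0$ with the following properties. For each $x\in K$, the map
$$(t,z)\mapsto\psi_z(\phi_tx),\qquad|t|,|z|<3\delta,$$
is a chart. In this chart, the current lines are disjoint graphs $z=f(t)$ with $|f'|\le1$, which we call *plaques*. A plaque meeting the square $|t|,|z|<\delta$ is therefore defined for all $|t|<\delta$.

By the theorems of Poincaré and Birkhoff, $|J|$-almost every $x$ is recurrent in both time directions and has a time average
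$$\bar\alpha(x)=\lim_{t\to\infty}\frac1t\int_0^t\rho\big(X(\phi_sx)\big)\,ds,\qquad\text{with}\qquad\alpha(J)=\int\bar\alpha\,d|J|. \tag{4.2}$$
We call such points *typical*. For typical $x$, there are $t_n\to\infty$ and $z_n\to0$ with $\phi_{t_n}x=\psi_{z_n}x$. Closing the arc $\phi_{[0,t_n]}x$ along the orbit of $\psi$ gives a loop $\lambda_n(x)$, and
$$\alpha(\lambda_n(x))/t_n\to\bar\alpha(x). \tag{4.3}$$

The first lemma is the counterpart of [8, Proposition 2.1].

**Lemma 4.2.** *If $J$ is calibrated and $\alpha(J)$ is commensurable, then $|J|$-almost every point lies on a closed current line.*

*Proof.* Suppose that a typical point $x$ lies on a line that is not closed. Passing to a subsequence, we may assume that the $z_n$ have one sign and that $|z_n|$ decreases strictly. Let $\Gamma_n$ be the open transversal segment between $x$ and $\psi_{z_n}x$. For a small fixed $\varepsilon>0$, set
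$$U_n=\{\phi_tx':x'\in\Gamma_n\cap K,\ 0<t<\varepsilon\}.$$
These sets are open in $K$ and decrease to $\emptyset$. They are nonempty, because $\psi_{z_{n+1}}x\in\Gamma_n\cap K$. Hence $0<|J|(U_n)\to0$.

The line of $x$ and the set $\Gamma_n\cap K$ are $|J|$-null, since $|J|$ is finite and invariant. Let $x'$ be a typical point outside both. For large $k$, the loop $\lambda_k(x')$ meets $\lambda_n(x)$ only by crossing $\Gamma_n$, always transversally and in the same direction. Up to a bounded error, the number of crossings is $\varepsilon^{-1}$ times the time spent in $U_n$.

Let $\iota$ be the intersection form on $\mathbb R^m$. Dividing by the time, and using (4.2), (4.3) and Birkhoff's theorem, we obtain
$$\big|\iota\big(\alpha(J),\alpha(\lambda_n(x))\big)\big|=\varepsilon^{-1}|J|(U_n).$$
If $\alpha(J)\in s\mathbb Z^m$, the left side belongs to $s\mathbb Z$. This contradicts $0<|J|(U_n)\to0$. □

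The next two results correspond to [14, Corollary 3 and Lemma 7]. We give direct proofs in our setting.

**Lemma 4.3.** *Let $c\in\mathbb R^m$. If $p$ and $p+c\cdot\rho$ both calibrate $J$, then $c$ is orthogonal to the smallest rational subspace containing $\alpha(J)$.*

*Proof.* Let $u$ and $\tilde u$ be the functions of Lemma 3.3 for the two forms, and put $\theta=c\cdot\rho+d(\tilde u-u)$. Locally $\theta=dw$, where $w$ is Lipschitz and has differential zero at every point of $K$. We define path integrals of $\theta$ by these primitives. They vanish along current lines and are bounded by a constant times the length. On a loop $\lambda$, the integral equals $c\cdot\alpha(\lambda)$.

By (4.2), it suffices to show that, for every typical $x$,
$$\bar\alpha(x)\in\operatorname{span}\{k\in\mathbb Z^m:c\cdot k=0\}. \tag{4.4}$$
This is clear if the line of $x$ is closed. Otherwise, let $K'$ be the closure of this line.

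(i) *$K'$ contains no closed line.* Suppose that it contains one. In a thin annulus around it, the current lines are disjoint graphs. On a transversal, their return map $P$ and its inverse are defined at the points of $K$ near $z=0$. Both are increasing and fix $0$.

The line of $x$ meets this transversal at some arbitrarily small $z\ne0$, say $z>0$, and $P(z)\ne z$. Hence $P(z)<z$ or $P^{-1}(z)<z$. The corresponding iterates decrease within $(0,z)$, which contradicts recurrence in both directions.

(ii) *Gaps.* For $x'\in K'$, let
$$g(x')=\inf\{z>0:\psi_zx'\in K'\}\in[0,\infty].$$
If $g(x')<\delta$, let $j(x')$ be the integral of $\theta$ over $\psi_{[0,g(x')]}x'$. In the chart at $x'$, let $f$ be the plaque through $(0,g(x'))$.

For small $|t|$, we have $g(\phi_tx')=f(t)$. For $g(x')>0$ this holds because plaques cannot cross, and for $g(x')=0$ it follows from the continuity of the flow. Since $w$ is constant on plaques, $j$ is locally constant along a line as long as $g<\delta$.

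(iii) *Wide gaps are rare.* Let $0<\varepsilon\le\delta$ and $B_\varepsilon=\{x'\in K':g(x')\ge\varepsilon\}$. In any of our charts, the square $|t|,|z|<\varepsilon/4$ cannot contain points of $B_\varepsilon$ on two different plaques. Indeed, the upper plaque would pass less than $\varepsilon$ above the point on the lower one. By compactness, $B_\varepsilon$ is contained in finitely many compact arcs of lines of $K'$.

By (i), each line of $K'$ visits these arcs only during a bounded time interval. Consequently $g(\phi_tx')\to0$ as $t\to\pm\infty$, for every $x'\in K'$.

(iv) *Conclusion.* Cover $B_\delta$ by a finite union $B$ of compact arcs, at most one on each line. If $x'\in K'\setminus B$, one of the two half-lines from $x'$ avoids $B$. Along it, $j$ is constant by (ii) and tends to zero by (iii). Hence $j(x')=0$.

Move $x$ along its line so that $x\notin B$; this does not change $\bar\alpha(x)$. A short transversal $\Gamma$ through $x$ then avoids $B$. On $\Gamma$, the Lipschitz function $w$ has derivative zero at the points of $K'$. Its increment over each gap between such points is a value of $j$, and hence zero. Thus $w$ is constant on $K'\cap\Gamma$. It follows that $c\cdot\alpha(\lambda_n(x))=0$ for large $n$, and (4.3) gives (4.4). □

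**Lemma 4.4 (Closing lemma).** *For every $\mathbf H_d\in Y_0$, the vectors $\beta$ with $\alpha(J_{(\mathbf H_d,\beta)})\in\mathbb Q^m$ are dense in $\mathbb R^m$.*

*Proof.* Write $h(\beta)=\alpha(J_{(\mathbf H_d,\beta)})$, and let $U\subset\mathbb R^m$ be open and nonempty. Choose a rational subspace $\mathcal W$ of least dimension such that $h(U')\subset\mathcal W$ for some open ball $U'\subset U$.

There are only countably many proper rational subspaces of $\mathcal W$. Their preimages under $h$ are closed, and nowhere dense in $U'$ by minimality. Baire's theorem gives $\beta_0\in U'$ such that $\mathcal W$ is the smallest rational subspace containing $h_0=h(\beta_0)$.

Consider the convex function
$$\Psi(\beta)=\max_{J\in\mathcal Z}\big\{\beta\cdot\alpha(J)-F_{(\mathbf H_d,0)}(J)\big\}.$$
The maximizer is $J_{(\mathbf H_d,\beta)}$, so $h$ is a continuous selection of subgradients. Hence $\Psi$ is $C^1$ and $\nabla\Psi=h$. The function $\Psi(\beta)-h_0\cdot\beta$ is minimal at $\beta_0$.

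If it is also minimal at $\beta$, then $J_{(\mathbf H_d,\beta_0)}$ is optimal for both targets. The two adjoint forms differ by $\kappa^{-1}(\beta-\beta_0)\cdot\rho$, so Lemma 4.3 gives $\beta-\beta_0\perp\mathcal W$. Thus $\beta_0$ is the only minimizer on $\beta_0+\mathcal W$.

Take a closed ball in $(\beta_0+\mathcal W)\cap U'$ centred at $\beta_0$. For $h_1\in\mathcal W\cap\mathbb Q^m$ close to $h_0$, the function $\Psi(\beta)-h_1\cdot\beta$ attains its minimum over this ball at a relatively interior point $\beta_1$. Then $h(\beta_1)-h_1$ is orthogonal to $\mathcal W$ and belongs to $\mathcal W$. Hence $h(\beta_1)=h_1$. □

### 4.3. Strict calibrations

Fix a winding $\mathcal C$. On disjoint collars of the $\gamma_i$ we use Fermi coordinates $(s,z)$. In them the metric is $G(s,z)^2ds^2+dz^2$, with $G(s,0)=1$.

We extend each $L\in C^2(U\Sigma)$ to be positively homogeneous of degree one, and write $\hat L(s,z,z')=L((s,z),(1,z'))$. Define the linear operator
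$$\mathcal E(L)=\Big(\partial_z\hat L(s,0,0)-\frac d{ds}\partial_{z'}\hat L(s,0,0),\ \oint\hat L(s,0,0)\,ds\Big)_{i=1}^N.$$
Thus $\mathcal E(L)=0$ means that every $\gamma_i$ is an extremal of $L$ with action zero. This holds for $L=du$, and for $L=L_p$ if $p$ calibrates each $[\gamma_i]$.

**Lemma 4.5.** *There is a constant $M$, depending only on $\mathcal C$, such that $\mathcal E(R)=0$ implies*
$$|R[T]|\le M\|R\|_{C^2}\,d_{\mathcal C}^2[T]\qquad\forall\,T\in\mathcal Z.$$

*Proof.* Let $\zeta(z)$ be a cutoff function, supported in the collars and equal to $1$ near $z=0$. Set
$$u(s,z)=\zeta(z)\Big(\int_0^s\hat R(s',0,0)\,ds'+z\,\partial_{z'}\hat R(s,0,0)\Big).$$
Since the actions vanish, $u$ is a well-defined $C^1$ function, and $\|u\|_{C^1}\le M\|R\|_{C^2}$. Near $z=0$, the Euler–Lagrange equation shows that $du(1,z')$ is the first order Taylor polynomial of $\hat R$ in $(z,z')$.

Hence $|R-du|\le M\|R\|_{C^2}d_{\mathcal C}^2$ where $d_{\mathcal C}$ is small. Elsewhere this estimate is trivial after enlarging $M$. Since $\langle du,T\rangle=0$, the claim follows. □

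Next we move the curves. Let $\mathcal F^k=\prod_iC^k(\gamma_i)$. For small $f\in\mathcal F^3$, let $\Phi_f$ be the diffeomorphism of $\Sigma$ given by $(s,z)\mapsto(s,z+\zeta(z)f_i(s))$ on the collars and by the identity elsewhere. Put $\mathcal C_f=\Phi_f(\mathcal C)$ and
$$L^{f,p}(x,v)=L_p\big(\Phi_f(x),d\Phi_f(x)v\big),\qquad\mathcal G(f,p)=\mathcal E(L^{f,p}).$$
The components of $\mathcal G(f,p)$ are the Euler–Lagrange expressions and the actions of the graphs $z=f_i(s)$ for $L_p$. They do not change if an exact form is added to $p$.

For $(f,p)\in\mathcal F^3\times C^4$, the maps $L^{f,p}\in C^2(U\Sigma)$ and $\mathcal G(f,p)\in\mathcal F^1\times\mathbb R^N$ are continuously differentiable. For $p=S^*r$, they are $C^\infty$ in $(f,r)$.

Push-forward by $\Phi_f$ is a bijection of $\mathcal Z$. It transforms $L^{f,p}[\,\cdot\,]$ into $L_p[\,\cdot\,]$, and $d_{\mathcal C}^2[\,\cdot\,]$ into a quantity comparable to $d_{\mathcal C_f}^2[\,\cdot\,]$. For smooth $p$, extremals are smooth, and so
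$$\mathcal G(f,p)=0\ \text{ and }\ L^{f,p}[T]\ge c\,d^2_{\mathcal C}[T]\ \ \forall\,T\in\mathcal Z\quad\Longrightarrow\quad p\text{ is strict for }\mathcal C_f, \tag{4.5}$$
where $c$ is any positive constant. Applying Lemma 4.5 to $R=L^{f,p'}-L_p$, we obtain:

**Corollary 4.6.** *Let $p$ be strict for $\mathcal C$. Let $p'$ be smooth, with $(f,p')$ sufficiently close to $(0,p)$ in $\mathcal F^3\times C^4$. If $\mathcal G(f,p')=0$, then $p'$ is strict for $\mathcal C_f$.*

Every winding has a strict form. Choose a smooth $\vartheta(z)$, supported in the collars, with $\vartheta(0)=1$ and $0\le\vartheta\le1-z^2$ there. Then
$$q=\vartheta(z)\,G\,ds\qquad\text{satisfies}\qquad L_q\ge c_0\,d_{\mathcal C}^2\ \text{ on }U\Sigma,\qquad\mathcal E(L_q)=0, \tag{4.6}$$
with some $c_0>0$. In general, however, $q$ is not an adjoint form.

**Lemma 4.7.** *Let $p$ be smooth with $\mathcal G(0,p)=0$. Then the operator*
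$$\mathcal F^3\times Y\to\mathcal F^1\times\mathbb R^N,\qquad(\dot f,\dot r)\mapsto D\mathcal G(0,p)(\dot f,S^*\dot r)$$
*has a bounded right inverse.*

*Proof.* We have
$$D\mathcal G(0,p)(\dot f,\dot p)=(\mathcal J\dot f,0)-\mathcal E(\dot p), \tag{4.7}$$
where $(\mathcal J\dot f)_i=-\dot f_i''+V_i\dot f_i$ is the Jacobi operator, with smooth $V_i$. It is Fredholm of index zero from $\mathcal F^3$ to $\mathcal F^1$.

The forms $\dot p=\zeta(z)(c_i+z\,e_i(s))\,ds$ show that $\mathcal E(\dot p)$ attains all smooth data. By Lemma 3.1, $\mathcal E(S^*Y)$ is therefore dense. Hence there is a finite-dimensional subspace $Y_1\subset Y$ such that the operator is onto when restricted to $\mathcal F^3\times Y_1$. This restriction is Fredholm, so it has a bounded right inverse. □

The following lemma is the key step. It reproduces the strict form $(1-t)p+tq$ by an adjoint form, up to a small motion of the curves.

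**Lemma 4.8 (Strictness within the adjoint forms).** *Let $p=S^*r$ calibrate every curve of $\mathcal C$. Then there are pairs $(f,r')$ arbitrarily close to $(0,r)$ in $\mathcal F^3\times Y$ such that $S^*r'$ is strict for $\mathcal C_f$.*

*Proof.* For $N=0$, take $r'=(1-t)r$ with small $t>0$. Otherwise, let $q$ be as in (4.6) and let $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend on $p$, $q$ and $\mathcal C$, but not on $\varepsilon$.

(i) By Lemma 3.1, there are $r_1\in Y$ and $u\in C^\infty(\Sigma)$ with
$$\|S^*r_1+du-(q-p)\|_{C^4}<\varepsilon.$$
Since $\mathcal E(q-p)=\mathcal E(L_p)-\mathcal E(L_q)=0$, we have $\mathcal E(S^*r_1)=O(\varepsilon)$. Correcting $(0,r_1)$ by the right inverse of Lemma 4.7, we find $(\dot f,\dot r)$ with
$$D\mathcal G(0,p)(\dot f,S^*\dot r)=0,\qquad\|\dot f\|_{\mathcal F^3}+\|\dot r-r_1\|=O(\varepsilon).$$

(ii) By Lemma 4.7, the zero set of $(f,r')\mapsto\mathcal G(f,S^*r')$ is a smooth manifold near $(0,r)$, and $(\dot f,\dot r)$ is tangent to it. Choose a smooth curve $(f_t,r_t)$ in this manifold, starting at $(0,r)$ with velocity $(\dot f,\dot r)$. In $C^2(U\Sigma)$,
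$$\frac d{dt}\Big|_{t=0}L^{f_t,S^*r_t}=-S^*\dot r+O(\varepsilon)=L_q-L_p+du+O(\varepsilon).$$
Therefore
$$L^{f_t,S^*r_t}=(1-t)L_p+t\,(L_q+du+R_t),\qquad\limsup_{t\downarrow0}\|R_t\|_{C^2}=O(\varepsilon). \tag{4.8}$$

(iii) The operator $\mathcal E$ annihilates the left side of (4.8), as well as $L_p$, $L_q$ and $du$. Hence $\mathcal E(R_t)=0$. We also have $L_p[T]\ge0$ on $\mathcal Z$. By (4.6) and Lemma 4.5,
$$L^{f_t,S^*r_t}[T]\ge t\big(c_0-M\|R_t\|_{C^2}\big)\,d_{\mathcal C}^2[T]\qquad\forall\,T\in\mathcal Z.$$
Fix $\varepsilon$ so small that the bracket is positive for all small $t>0$. Then (4.5) applies, and $(f_t,r_t)\to(0,r)$ as $t\downarrow0$. □

### 4.4. Proof of the main result

For a winding $\mathcal C$, we write $J_{f,I}=\sum_iI_i[\Phi_f\circ\gamma_i]$.

**Lemma 4.9.** *If $\alpha(J_y)$ is commensurable, then $y$ is a limit of regular targets $y'$ with $\alpha(J_{y'})=\alpha(J_y)$.*

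*Proof.* Write $J=J_y$ and $y=SJ+\kappa r$. By Lemma 4.2, $|J|$-almost every $x$ lies on a closed line $\gamma_x$. Put
$$v(x)=S[\gamma_x]/\operatorname{length}(\gamma_x).$$
This is the time average of a continuous $Y$-valued function on $K$, namely the kernel of $S$ applied to $X$. Hence $v$ is measurable, has relatively compact range, and satisfies $SJ=\int v\,d|J|$.

Given $\varepsilon>0$, split the domain of $v$ into finitely many Borel sets on which $v$ oscillates by less than $\varepsilon$. On each set of positive measure, the mean of the $\mathbb R^m$-component of $v$ is a convex combination of finitely many of its values there. This yields a finite positive combination $J'=\sum_iI_i[\gamma_i]$ of distinct closed lines with
$$\|SJ'-SJ\|\le\varepsilon\|J\|,\qquad\alpha(J')=\alpha(J).$$

By Lemma 3.3, these lines form a winding and are calibrated by $S^*r$. Take $(f,r')$ from Lemma 4.8 and set $y'=SJ_{f,I}+\kappa r'$. By (3.4), $y'$ is regular with optimal control $J_{f,I}$. The net currents are unchanged, since $\Phi_f$ is isotopic to the identity. Finally, $y'$ is arbitrarily close to $y$ if $\varepsilon$, and then $(f,r'-r)$, are chosen small. □

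*Proof of Theorem 4.1.* Density follows from Lemmas 4.4 and 4.9. It remains to prove the local assertions.

Let $y$ be regular, with winding $\mathcal C$ and currents $I^0$. Consider the smooth equation
$$\mathcal H(f,I,y'):=\mathcal G\big(f,\kappa^{-1}S^*(y'-SJ_{f,I})\big)=0. \tag{4.9}$$
It holds at $(0,I^0,y)$. By (4.7), the derivative of $\mathcal H$ with respect to $(f,I)$ differs there from $(\dot f,\dot I)\mapsto(\mathcal J\dot f,0)$ by an operator that factors through the compact operator $\mathcal E\circ S^*$. It is thus Fredholm of index zero.

Let $(\dot f,\dot I)$ belong to its kernel, and put $J_t=J_{t\dot f,\,I^0+t\dot I}$. Denote the components of $\mathcal H(t\dot f,I^0+t\dot I,y)$ by $(e_i(t),a_i(t))$. They are $o(t)$, and so
$$\frac d{dt}F_y(J_t)=\kappa\sum_i\Big((I_i^0+t\dot I_i)\oint e_i(t)\,\dot f_i\,ds+\dot I_i\,a_i(t)\Big)=o(t).$$
Combining this with (4.1), we find, for some $c'>0$,
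$$\tfrac12\|S(J_t-J_y)\|^2+c't^2\sum_i\oint\dot f_i^2\,ds\le F_y(J_t)-F_y(J_y)=o(t^2).$$
Hence $\dot f=0$, and then $S\sum_i\dot I_i[\gamma_i]=0$. Since $S$ is injective, $\dot I=0$.

The implicit function theorem now gives a $C^\infty$ solution $(f(y'),I(y'))$ of (4.9) for $y'$ near $y$, with positive currents. By Corollary 4.6, the form $\kappa^{-1}S^*(y'-SJ_{f,I})$ is strict for $\mathcal C_f$. In particular, it calibrates $J_{f,I}$. By Theorem 3.2, $J_{y'}=J_{f,I}$, and $y'$ is regular. □

**Remark 1.** Consider the nonconvex problem of minimizing the tracking terms of (3.1) plus $\kappa\sum_i|I_i|\operatorname{length}(\gamma_i)$. The unknowns are the number of closed curves on $\Sigma$, their shapes and their currents. Since $\|\sum_iI_i[\gamma_i]\|\le\sum_i|I_i|\operatorname{length}(\gamma_i)$, the convex problem (3.1) solves this problem globally for every regular target.

### 4.5. Prescribed net currents, possible windings and exceptional targets

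In stellarator design the net currents are usually prescribed, often with one of the two equal to zero. This leads to the problem
$$V(h)=\min\Big\{\frac\nu2\int_D|\mathbf H_J-\mathbf H_d|^2+\kappa\|J\|:\ J\in\mathcal Z,\ \alpha(J)=h\Big\}. \tag{4.10}$$
It has a unique solution, as in Theorem 3.2. The function $V$ is finite and convex on $\mathbb R^m$. If $c\in\partial V(h)$, the solution of (4.10) is $J_{(\mathbf H_d,h+c)}$. Conversely, any $J_{(\mathbf H_d,\beta)}$ with net currents $h$ solves (4.10).

**Theorem 4.10 (Prescribed net currents).** *Let Assumption 2.1 hold, and let $h$ be commensurable. For an open and dense set of fields $\mathbf H_d\in Y_0$, the solution of (4.10) consists of finitely many disjoint smooth closed wires. The wires and their currents depend smoothly on $\mathbf H_d$, in the sense of Theorem 4.1.*

*Proof.* Let $\mathcal O$ be the set of all $\mathbf H_d$ for which some regular target $y=(\mathbf H_d,\beta)$ has $\alpha(J_y)=h$. It is dense by Lemma 4.9.

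To see that it is open, fix such a target $y$ and let $\mathcal W=\operatorname{span}\{\alpha(\gamma_i)\}$. Near $y$, the map $y'\mapsto\alpha(J_{y'})$ is smooth with values in $\mathcal W$. Suppose that its derivative vanishes in a direction $(0,\dot\beta)$ with $\dot\beta\in\mathcal W$.

By (3.3), the derivative of $SJ_{y'}$ in this direction also vanishes. Hence that of $p_{y'}$ is $\kappa^{-1}\dot\beta\cdot\rho$. Differentiating the action components of (4.9) and using (4.7), we obtain $\dot\beta\cdot\alpha(\gamma_i)=0$ for all $i$. Thus $\dot\beta=0$.

By the implicit function theorem, the equation $\alpha(J_{(\mathbf H_d',\beta')})=h$ has a solution $\beta'\in\beta+\mathcal W$ depending smoothly on $\mathbf H_d'$ near $\mathbf H_d$. □

**Corollary 4.11 (Every winding occurs).** *For every winding $\mathcal C$ and all currents $I_i>0$, there are arbitrarily small $f\in\mathcal F^3$ such that $J_{f,I}$ is the optimal control of a regular target.*

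*Proof.* Let $q$ be as in (4.6). By Lemma 3.1, choose $p=S^*r_0+du$ close to $q$ in $C^4$. Apply Lemma 4.7 at $q$. The implicit function theorem gives a solution of $\mathcal G(f,p+S^*r_1)=0$, with $(f,r_1)\to0$ as $p\to q$. By Corollary 4.6, $S^*(r_0+r_1)$ is strict for $\mathcal C_f$. Now use (3.4). □

Thus every knot or link that can be drawn on $\Sigma$ is the isotopy type of the optimal coil for a nonempty open set of targets. In particular, there is no uniform bound on $N$. Finally, the exceptional set in Theorem 4.1 cannot be removed.

**Corollary 4.12 (Exceptional targets).** *Let $m>0$ and $\mathbf H_d\in Y_0$. There is a Borel set of infinite Lebesgue measure of vectors $\beta\in\mathbb R^m$ for which $J_{(\mathbf H_d,\beta)}$ is not a finite combination of disjoint closed wires.*

*Proof.* The classes of disjoint simple closed curves span a rational subspace on which the nondegenerate form $\iota$ vanishes. This subspace is therefore proper. The union $\mathcal N$ of all proper rational subspaces is a Lebesgue null set.

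The map $\beta\mapsto\alpha(J_{(\mathbf H_d,\beta)})$ is onto by the discussion of (4.10), and $1$-Lipschitz by (3.3). Such a map does not increase Lebesgue measure. Hence the preimage of $\mathbb R^m\setminus\mathcal N$ has infinite measure. □

**Remark 2.** Both Lemma 3.1 and Section 4.2 use that the controls live on a surface. Lemma 4.4 uses that the net currents appear in the objective functional. The proofs therefore do not cover volume currents, or net currents that are neither tracked nor prescribed.
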